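# The Least Noise Compatible with Unbiased Imputation of a Univariate Normal Sample

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Random imputation adds noise in order to avoid bias. We ask how much noise is needed when $k$ of $n$ independent normal values are observed and the rest are missing completely at random. Say that a statistic has degree $\nu\ge0$ if it is unaffected by shifts and scales as the $\nu$th power of the unit of measurement. Posterior draw imputation with $\nu$ prior degrees of freedom preserves the expectation of every such statistic, and no other method does. But if we protect only those that ignore the order of the cases, nearly all the noise can be removed as $k/n\to\lambda\in(0,1)$. We give an explicit single imputation that preserves all their expectations exactly, and whose mean and variance are asymptotically as efficient as observed-data maximum likelihood. For $0\le\nu\le2$, the least possible mean squared difference between the completed and observed means is $\sigma^2\binom nk^{-2+o(1)}$. The proof that this rate is attained is not constructive.

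# 1 INTRODUCTION

Filling in missing values with the observed mean gives an efficient estimate of the mean, but distorts variances and quantiles. Random imputation reduces the distortion and pays for it in efficiency. The cost is larger under posterior draw (PD) imputation (Rubin 1987) than under imputation from a maximum likelihood (ML) estimate (Wang and Robins 1998).

Von Hippel (2012) worked out this tradeoff for a univariate normal sample. He found that a posterior draw of $\sigma$ is unbiased when the prior has one degree of freedom, and that a draw of $\sigma^2$ is unbiased when it has two (see also Kim 2004). We show that these are instances of one rule. A prior with $\nu$ degrees of freedom removes the imputation bias of *every* statistic of degree $\nu$. With $\nu=1$, for example, the completed sample has exactly the right expected range, interquartile range, and median absolute deviation. This raises a question. How much of the inefficiency of PD imputation does such a guarantee require?

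The closest earlier work is in survey sampling, where imputed values are adjusted or balanced to reduce or eliminate the imputation variance of a total (Chen, Rao, and Sitter 2000; Chauvet, Deville, and Haziza 2011; Chauvet and Do Paco 2018). Those methods preserve the distribution asymptotically. Axelrod et al. (2020) study the related problem of enlarging a sample so that it is approximately correct in total variation, and some of their procedures shuffle new values among the old. As far as we know, the cost of exact unbiasedness for a whole class of statistics has not been studied.

In this paper, we find that the answer depends on whether the statistics can tell the cases apart. If they can, all of the PD noise is necessary. If they treat the cases symmetrically, the necessary noise is exponentially small, but it is not zero. For degrees between 0 and 2, its exponential rate is that of the inverse square of the number of ways to choose the observed cases.

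The rate comes from number partitioning. It is known that a random sample can be split into two parts whose sums agree to exponential precision (Karmarkar et al. 1986; Lueker 1998; Borgs, Chayes, and Pittel 2001). Imputation has a further constraint, because one part is given in advance. We have to complete it so that the two means nearly agree while the residuals of the whole have exactly the right distribution.

# 2 POINT ESTIMATES

Let $Y=(Y_1,\dots,Y_n)$ be independent $N(\mu,\sigma^2)$ values, with both parameters unknown. The first $k\ge2$ are observed and the other $m=n-k\ge1$ are missing. The observed values have mean $\bar Y_{obs}$, centered sum of squares $CSS$, and variance $s^2_{obs}=CSS/(k-1)$. We write $M=\binom nk$. All limits are taken as $n\to\infty$ with $k/n\to\lambda\in(0,1)$ and $\nu$ fixed.

An *imputation method* is any randomized rule that keeps the observed values and uses them to fill in the rest. The result is a singly imputed sample $Y_{SI}$, with sample mean $\hat\mu_{SI}$ and sample variance $\hat\sigma^2_{SI}$.

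A statistic $T$ has *degree* $\nu\ge0$ if

$$T(a\mathbf 1+by)=b^\nu T(y)\quad\text{for all real }a\text{ and all }b>0.\tag{1}$$

Measures of shape have degree 0, measures of spread have degree 1, and variance estimates have degree 2. We consider statistics that are nonnegative or have finite complete-data expectation. A method is *exact for* $T$ if $E\,T(Y_{SI})=E\,T(Y)$ for all $\mu,\sigma$. It is *$\nu$-exact* if it is exact for every *symmetric* statistic of degree $\nu$, that is, every one that is unchanged by permuting the cases.

The *noise* of a method is

$$\mathcal N=E(\hat\mu_{SI}-\bar Y_{obs})^2/\sigma^2.\tag{2}$$

The methods that we construct commute with shifts and positive rescalings. For such methods $\hat\mu_{SI}-\bar Y_{obs}$ is independent of $\bar Y_{obs}$, so $\hat\mu_{SI}$ has mean squared error $\sigma^2(1/k+\mathcal N)$. Observed-data ML has mean squared error $\sigma^2/k$.

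If such a method has finite noise, we can also make $\hat\mu_{SI}$ unbiased. With probability 1/2, negate the data, impute, and negate again. This changes neither $\nu$-exactness nor $\mathcal N$. A 1-exact method is then exact for every order statistic, since an order statistic minus the mean has degree 1.

## 2.1 PD imputation

PD imputation with $\nu$ prior degrees of freedom, abbreviated PD$\nu$, fills in the vector

$$\bar Y_{obs}\mathbf 1+\hat\sigma_{PD}W,\quad\text{where }\hat\sigma_{PD}^2=\frac{CSS}{U},\quad U\sim\chi^2_{k-1+\nu},\quad W\sim N\Big(0,I_m+\frac{\mathbf{11}'}{k}\Big).\tag{3}$$

Here $U$ and $W$ are independent of each other and of the data.

**Theorem 1.** *Let $\nu\ge0$.*

*(a) PD$\nu$ is exact for every statistic of degree $\nu$, symmetric or not.*

*(b) Any method with this property coincides with PD$\nu$ for almost every observed sample.*

*(c) No method is $\nu$-exact for two different positive values of $\nu$.*

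Appendix PD gives the proof. Part (a) with $\nu=0$ reflects the known exactness of prediction under the right Haar prior (Severini, Mukerjee, and Ghosh 2002). Part (c) explains why we fix a degree.

When $k+\nu>3$, the noise of PD$\nu$ is

$$\mathcal N=\frac{k-1}{k-3+\nu}\Big(\frac1k-\frac1n\Big)\tag{4}$$

(von Hippel 2012, Table 2a). By part (b), this cannot be improved if we protect statistics such as the difference between the observed and imputed means. The usual summaries of a single variable, however, are symmetric.

## 2.2 Recycled imputation

A symmetric statistic does not use the identity of the observed cases. We can therefore use that identity as a source of random numbers. We will impute in two stages, choosing the random numbers of the second stage so that it cancels the noise of the first.

We first rewrite a PD step that enlarges a sample from size $a$ to size $b\ge a+2$. Subscripts give sample sizes. In (3), write $W=Z\sqrt{b/(a(b-a))}\,\mathbf 1+e$, where $Z$ is standard normal and $e$ sums to zero. Put

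$$R=\frac{Z^2+\|e\|^2}{U},\qquad C=\frac{Z}{\sqrt{Z^2+\|e\|^2}},\qquad \omega=\frac e{\|e\|}.$$

These three variables are independent, and they determine the new values:

$$\bar y_a\mathbf 1+\sqrt{R\cdot CSS_a}\left(C\sqrt{\frac b{a(b-a)}}\,\mathbf 1+\sqrt{1-C^2}\,\omega\right).\tag{5}$$

We say that the step is *driven by* $G=(G_1,G_2)$ if $C$ and $R$ are set to the $\Phi(G_1)$ and $\Phi(G_2)$ quantiles of their distributions, while $\omega$ is drawn afresh. A step driven by an independent $G\sim N(0,I_2)$ is an ordinary PD step.

Let $n_1$ be the integer nearest to the harmonic mean $2kn/(k+n)$, and let $h=1/k-1/n_1$. Choose an integer $J\ge1$. *Recycled imputation* (RI) has four steps.

1. Use PD$\nu$ to enlarge the observed sample to a pool of $n_1$ values.
2. List $J$ subsets of the pool, each of size $k$. The first is the set of observed cases, and the rest are drawn independently and uniformly. For each subset $A$, calculate
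$$\xi_A=\left(\frac{\bar y_A-\bar y_{n_1}}{s_{n_1}\sqrt h},\ \frac{s_A^2/s_{n_1}^2-1}{\sqrt{2h}}\right).\tag{6}$$
3. Draw $J$ independent $N(0,I_2)$ vectors. Match them one-to-one with the $\xi_A$ so as to minimize total squared distance, choosing uniformly among optimal matchings. Let $G$ be the vector matched with the first subset.
4. Enlarge the pool to size $n$ by a PD$\nu$ step driven by $G$.

**Theorem 2.** *Let $\nu\ge0$ and $k<n_1\le n-2$. Then RI is $\nu$-exact for every $J$. If $k/n\to\lambda\in(0,1)$ and $J\to\infty$, then*

$$nE(\hat\mu_{SI}-\bar Y_{obs})^2\to0\quad\text{and}\quad nE(\hat\sigma^2_{SI}-s^2_{obs})^2\to0.\tag{7}$$

Appendix RI gives the proof. With $D$ imputations, the limit of $k\mathcal N$ is $(1-\lambda)/D$ for PD imputation and $\lambda(1-\lambda)/D$ for ML imputation (von Hippel 2012, Table 3a). So a single RI sample estimates the mean more efficiently, in the limit, than any fixed number of PD or ML imputations.

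RI combines antithetic variates (Hammersley and Morton 1956) with multivariate ranks defined by optimal matching (e.g., Deb and Sen 2023). Recovering random numbers from an ordering that is not needed is an idea from data compression (Severo et al. 2021).

## 2.3 Minimum-noise imputation

Our main result says how far the noise can be reduced.

**Theorem 3.** *Let $0\le\nu\le2$.*

*(a) If $\nu>0$, every $\nu$-exact method satisfies, at every $(\mu,\sigma)$,*

$$\mathcal N\ge\frac15\Big(\frac1k-\frac1n\Big)\binom nk^{-2}.\tag{8}$$

*If $\nu=0$ and $k\ge4$, the bound holds with an extra factor of $(k-3)/(n-3)$.*

*(b) If $k/n\to\lambda\in(0,1)$, there are $\nu$-exact methods, commuting with shifts and positive rescalings, for which*

$$\mathcal N=\binom nk^{-2+o(1)}.\tag{9}$$

With half the values missing, the least noise is therefore $4^{-n+o(n)}$, against about $1/n$ for PD imputation. Part (a) also shows that a method which reproduces the observed mean exactly must be biased for some symmetric statistic of each degree in $(0,2]$.

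The reason for (a) is that a $\nu$-exact completion has to resemble a real sample, and a real sample rarely has a $k$-subset whose mean is much closer than $1/M$ standard errors to the overall mean. Part (b) shows that, to exponential order, this is the only obstacle. Appendix MN proves both parts, and Table 1 compares the methods.

# 3 STANDARD ERROR ESTIMATES

Consider a 2-exact method from Theorem 2 or 3, with the random sign change that makes $\hat\mu_{SI}$ unbiased. Then

$$V(\hat\mu_{SI})=\sigma^2\Big(\frac1k+\mathcal N\Big)\quad\text{and}\quad E\Big(\frac{\hat\sigma^2_{SI}}k\Big)=\frac{\sigma^2}k.\tag{10}$$

So $\hat\sigma^2_{SI}/k$ estimates the squared standard error with relative bias $-k\mathcal N/(1+k\mathcal N)$. This tends to zero under RI with $J\to\infty$, and is exponentially small under minimum-noise imputation. The analyst needs the number of observed cases but not their identity.

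Rubin's (1987) variance formula should not be used with these methods. Across independent imputations, the within variance has expectation $\sigma^2/n$ and the between variance has expectation at most $\sigma^2\mathcal N$. In the limit, the formula recovers only a fraction $\lambda$ of the true variance.

# 4 CONCLUSION

In a univariate normal sample, the prior degrees of freedom determine the degree of the statistics that PD imputation leaves unbiased. The inefficiency of PD imputation is needed only to protect statistics that distinguish among the cases. For symmetric statistics of a fixed degree, one imputation can be exactly unbiased and also asymptotically efficient for the mean and variance. For degrees up to 2, the noise that must remain in the mean is $\binom nk^{-2+o(1)}$.

Our exactness results and lower bound hold in finite samples, but the efficiency gains are proved only asymptotically. We do not have a practical algorithm that attains (9), and we have not determined the corresponding rate for the variance. Statistics with no degree, such as the fraction of values above a fixed cutoff, are not covered.

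# APPENDIX PD

This appendix proves Theorem 1.

Let $X$ be the residual vector of $k$ independent standard normal values, and put $b_j=E\|X\|^j$. The vector $X^*=(Y_{obs}-\bar Y_{obs}\mathbf 1)/\hat\sigma_{PD}$ has uniform direction among zero-sum vectors and squared length $U$. It is independent of $CSS$. Comparing chi-square densities shows that its law has density $\|x\|^\nu/b_\nu$ with respect to the law of $X$. Since $\hat\sigma_{PD}=\sqrt{CSS}/\|X^*\|$, we have for $j\ge0$ and $f\ge0$

$$E\big[\hat\sigma_{PD}^{\,j}f(X^*)\big]=\sigma^j\,\frac{b_j}{b_\nu}\,E\big[\|X\|^{\nu-j}f(X)\big].\tag{11}$$

(a) We may assume $T\ge0$. The imputed sample is a shift of $\hat\sigma_{PD}(X^*,W)$, while $Y-\bar Y_{obs}\mathbf 1$ is distributed as $\sigma(X,W)$. Apply (11) with $j=\nu$ and $f(x)=E\,T(x,W)$.

(b) Let $z=(Y_{SI}-\bar Y_{obs}\mathbf 1)/\sqrt{CSS}$. For any Borel set $H$, the statistic $CSS^{\nu/2}1\{z\in H\}$ has degree $\nu$. Its expectation is therefore the same under the given method as under PD$\nu$. Since $(\bar Y_{obs},CSS)$ is complete and sufficient, $P(z\in H\mid\bar Y_{obs},CSS)$ is almost surely the same under both methods. So both give $Y_{SI}$ the same law.

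(c) Let $\Lambda$ be the completed sum of squares divided by $CSS$. In a real sample, the reciprocal of this ratio is a nondegenerate beta variable $B$, independent of the complete sum of squares. Exactness for $\hat\sigma_{SI}^\nu$ and completeness give $E(\Lambda^{\nu/2}\mid\bar Y_{obs},CSS)=1/E(B^{\nu/2})$. Hence

$$(E\Lambda^{\nu/2})^{2/\nu}\,(EB^{\nu/2})^{2/\nu}=1.$$

The first factor is nondecreasing in $\nu$ and the second is strictly increasing, so this holds for at most one $\nu>0$. ∎

# APPENDIX RI

This appendix proves Theorem 2.

*Exactness.* Let $T\ge0$ be symmetric of degree $\nu$. Its conditional expectation given the ordered pool is a statistic of the pool, also of degree $\nu$. By Theorem 1(a), we may therefore calculate $E\,T(Y_{SI})$ as if the pool were a real normal sample.

Given the unordered values of a real sample, all $J$ subsets are independent and uniform. By exchangeability, the first is equally likely to be matched with each of the $J$ normal vectors, even conditionally on those vectors. So $G$ is $N(0,I_2)$ and independent of the unordered pool. Because $T$ is symmetric, step 4 can be replaced by an ordinary PD$\nu$ step. A second use of Theorem 1(a) gives $E\,T(Y_{SI})=E\,T(Y)$.

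*Efficiency.* Put

$$\Delta=\sqrt n\,\big((\bar y_n-\bar y_k)/s_k,\ s_n^2/s_k^2-1\big).$$

Under RI, $\Delta$ is independent of $s_k$, so it suffices to show that $E\|\Delta\|^2\to0$.

The vector $\Delta$ depends on the pool only through its standardized values. By Theorem 1(a), these have the law of a real sample if step 1 uses $\nu=0$. Changing $\nu$ in step 1 changes only the beta law of $B=CSS_k/CSS_{n_1}$, multiplying its density by $B^{\nu/2}/E(B^{\nu/2})$. This factor is bounded uniformly in $n$. So we may again take the pool to be a real standard normal sample $Z_1,\dots,Z_{n_1}$.

For such a pool,

$$\xi_A=h^{-1/2}\sum_i\Big(\frac{1\{i\in A\}}k-\frac1{n_1}\Big)\Big(Z_i,\frac{Z_i^2-1}{\sqrt2}\Big)+o_P(1).$$

The weights form a unit vector with entries $O(n^{-1/2})$. The weight vectors of two independent subsets have inner product $o_P(1)$. Thus any two of the $\xi_A$ converge jointly to independent $N(0,I_2)$ vectors. By Chebyshev's inequality, the empirical distribution of all $J$ converges weakly, in probability, to $N(0,I_2)$.

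Since the $\xi_A$ have bounded fourth moments, the expected squared Wasserstein distance also tends to zero. The same is true of the $J$ normal vectors. Hence the expected average matching cost tends to zero. By exchangeability, $E\|G-\xi\|^2\to0$, where $\xi$ belongs to the observed subset.

In (5) we have $\bar y_b-\bar y_a=C\sqrt{R\cdot CSS_a(1/a-1/b)}$ and $CSS_b=(1+R)CSS_a$. The standardized quantiles of $C$ and $R$ converge to normal quantiles, uniformly on compact subsets of $(0,1)$. Our choice of $n_1$ gives $1/n_1-1/n\sim h$. Therefore

$$\left(\frac{\bar y_n-\bar y_{n_1}}{s_{n_1}\sqrt h},\ \frac{s_n^2/s_{n_1}^2-1}{\sqrt{2h}}\right)=G+o_P(1)=\xi+o_P(1).$$

Comparison with (6) shows that $\Delta=o_P(1)$.

Finally, in each stage $\sqrt n(\bar y_b-\bar y_a)/s_a$ and $\sqrt n(s_b^2/s_a^2-1)$ are affine functions of $t$ and $F$ variables, and their moments of any fixed order are eventually bounded. Hölder's inequality gives $E\|\Delta\|^4=O(1)$, so $E\|\Delta\|^2\to0$. ∎

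# APPENDIX MN

This appendix proves Theorem 3. For a $k$-subset $A$ of the cases, put

$$S_A(y)=\sum_{i\in A}(y_i-\bar y).$$

In a standard normal sample, $S_A\sim N(0,\tau^2)$ with $\tau^2=km/n$. If $A$ is the observed set, then $\hat\mu_{SI}-\bar Y_{obs}=-S_A(Y_{SI})/k$.

## The lower bound

Take $\sigma=1$. The statistic $S_{min}=\min_A|S_A|$ is symmetric of degree 1, and $\mathcal N\ge E\,S_{min}(Y_{SI})^2/k^2$. A union bound gives $P(S_{min}(Y)\le t)\le t/t_0$, where $t_0=\tau\sqrt{\pi/2}/M$. Hence $E\log S_{min}(Y)\ge\log t_0-1$.

For $0<\nu\le2$, exactness and Jensen's inequality give

$$E\,S_{min}(Y_{SI})^2\ge\big(E\,S_{min}(Y)^\nu\big)^{2/\nu}\ge t_0^2/e^2.$$

This implies (8), since $\pi/(2e^2)>1/5$.

For $\nu=0$, the ratio $S_{min}^2/CSS_n$ has its complete-data law, and the completed sum of squares is at least $CSS$. With $B$ as in Appendix PD,

$$E\log S_{min}(Y_{SI})^2\ge E\log S_{min}(Y)^2+E\log B.$$

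Now use $E\log B\ge-\log E(1/B)=\log\{(k-3)/(n-3)\}$ and Jensen's inequality. ∎

## Counting balanced subsets

For the upper bound, fix $\varepsilon\in(0,1)$ and put $\delta=M^{-1+\varepsilon}$, so that $1/\delta\le2^n$. Call $A$ *balanced* if $|S_A|\le\delta$. From here on $Y$ is standard normal and $n$ is sufficiently large.

We use three standard facts about simple random sampling.

- Hoeffding's inequality holds for sampling without replacement (Hoeffding 1963).
- The standardized sample sum is asymptotically normal if the sampling fraction stays away from 0 and 1 and the largest squared deviation in the population is negligible relative to the sum of squared deviations (Hájek 1960). We call this the sampling CLT.
- A uniform $k$-subset is a Bernoulli$(k/n)$ subset conditioned on an event of probability at least $1/(n+1)$.

Let $w(s)=1\{|s|\le\delta\}/P(|S_A|\le\delta)$. Then $Ew(S_A)=1$, $\|w\|_1\sim\tau\sqrt{2\pi}$, and $\|w\|_\infty=O(\sqrt n/\delta)$.

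Let $\tilde w$ be the convolution of $w$ with the de la Vallée Poussin kernel whose Fourier transform equals 1 on $[-n,n]$ and falls linearly to 0 at $\pm2n$. That kernel has $L^1$ norm at most 3 and supremum at most $n$, so $\|\tilde w\|_\infty=O(n^{3/2})$. For a family $\mathcal F$ of $k$-subsets, define

$$Z_{\mathcal F}=\frac1M\sum_{A\in\mathcal F}w(S_A),\qquad\tilde Z_{\mathcal F}=\frac1M\sum_{A\in\mathcal F}\tilde w(S_A).$$

We omit the subscript when $\mathcal F$ contains all $k$-subsets.

**Lemma 1.** *Fix $L>0$. For large $n$, every nonrandom family satisfies $P(|Z_{\mathcal F}-\tilde Z_{\mathcal F}|>1/n)\le e^{-Ln}$.*

*Proof.* Put $g=w-\tilde w$. Its $L^1$ and supremum norms are at most four times those of $w$, and its Fourier transform vanishes on $[-n,n]$. For a fixed even $p$,

$$E(Z_{\mathcal F}-\tilde Z_{\mathcal F})^p\le M^{-p}\sum_{A_1,\dots,A_p}\Big|E\prod_jg(S_{A_j})\Big|.\tag{12}$$

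Write $S_{A_j}=u_j'Y$, where $u_j=\mathbf 1_{A_j}-(k/n)\mathbf 1$. If $u_j$ is outside the span of some of the other vectors, its distance from that span is at least a constant $c_p>0$. Indeed, this is the distance of $\mathbf 1_{A_j}$ from the span of $\mathbf 1$ and the corresponding indicators. Keeping one coordinate for each membership pattern in $\{0,1\}^p$ leaves the distance positive and does not increase it, and only finitely many configurations remain.

Suppose some $u_j$ is outside the span of all the others. Given the other sums, $S_{A_j}$ is normal with variance at least $c_p^2$. By Parseval's identity, the conditional mean of $g(S_{A_j})$ is at most $\|g\|_1\int_{|t|>n}e^{-c_p^2t^2/2}dt$ in absolute value. The other factors are at most $e^{O(n)}$. These tuples contribute at most $e^{-cn^2}$ to (12).

In the remaining tuples, each $u_j$ lies in the span of the others. Let the rank be $p-d$. The sums belonging to a basis have bounded joint density, so the term in (12) is at most $n^{O(1)}\delta^{-d}$. We bound the fraction of such tuples in two ways.

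First, a space of dimension $q$ contains at most $2^q$ zero-one vectors. A basis therefore leaves boundedly many choices for the other subsets, and the fraction is $O(M^{-d})$.

Second, a generic linear relation $\sum a_ju_j=0$ has every $a_j\ne0$. So all $n$ membership patterns lie in one set of the form $\{b\in\{0,1\}^p:\sum a_jb_j=\text{constant}\}$. There are at most $2^{2^p}$ such sets. By the Kolmogorov–Rogozin inequality (Rogozin 1961), each has probability at most $C_\lambda/\sqrt p$ when the $b_j$ are independent Bernoulli$(k/n)$. So the fraction is at most $n^{O(1)}(C_\lambda/\sqrt p)^n$.

These tuples of rank $p-d$ thus contribute at most

$$n^{O(1)}\min\big\{M^{-\varepsilon d},\ (2^dC_\lambda/\sqrt p)^n\big\}.$$

Choose $d_0$ so that $M^{-\varepsilon d_0}\le e^{-(L+1)n}$, and then choose $p$ so that $2^{d_0}C_\lambda/\sqrt p\le e^{-L-1}$. Now (12) is at most $n^{O(1)}e^{-(L+1)n}$, and Markov's inequality finishes the proof. ∎

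Some samples have fewer balanced subsets than average. We next show that almost all of them have many balanced subsets with an unusual complement.

Fix $\eta\in(0,1)$. Let $\mathcal U_A$ be the event that the residuals of the cases outside $A$, taken about their own mean, have sum of squares above $(1+\eta/4)m$ or include a value exceeding $\frac12\log n$ in magnitude. Then $P(\mathcal U_A)\to0$. Put

$$Z^{\mathcal U}=\frac1M\sum_Aw(S_A)1_{\mathcal U_A}.$$

**Lemma 2.** *There is a $c_0>0$ such that, with probability at least $1-e^{-7n}$, either $Z\ge1-\eta$ or $Z^{\mathcal U}\ge c_0$.*

*Proof.* Let $r_i=Y_i-\bar Y$. Call the pair of cases $(2j-1,2j)$ *spread at $t$* if

$$|\cos(t(Y_{2j-1}-Y_{2j})/2)|\le\exp\{-a\min(t^2,1)\}.$$

For a large constant $C$ and a small constant $a$, each of the following conditions fails with probability at most $e^{-8n}$.

(i) $\sum r_i^2\le Cn$.

(ii) At least half the pairs are spread at $t$, for all $t\in[-2n,2n]$ outside a set of length $e^{-n}$.

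(iii) $|Z_{\mathcal F}-\tilde Z_{\mathcal F}|\le1/n$ for the full family, for each family $\{A:i\notin A\}$, and for each family $\mathcal F_b=\{A:\sum_{i\notin A}b_i\ge(1+\eta/2)m\}$. Here $b$ ranges over vectors of nonnegative multiples of $\eta/4$ with sum at most $Cn$.

Condition (i) is a chi-square tail bound. Condition (iii) follows from Lemma 1, since there are $e^{O(n)}$ families. For (ii), the inequality $|\cos x|\le\exp\{-\mathrm{dist}(x,\pi\mathbb Z)^2/2\}$ shows that a pair fails to be spread with probability $O(\sqrt a)$, uniformly in $t$. For small $a$, half the pairs fail at a given $t$ with probability at most $e^{-10n}$. Integrate over $t$ and use Markov's inequality.

If the lemma were false, there would be a sequence of samples satisfying (i)–(iii), with $n\to\infty$, $Z<1-\eta$, and $Z^{\mathcal U}\to0$. We pass to subsequences freely.

Call case $i$ an *outlier* if $|r_i|>\log n$. By (i) there are $o(n)$ outliers. The variance of the other values is bounded above by (i), and away from zero by (ii) at some $t\in[1,2]$. Let it converge to $s^2>0$.

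Let $\mathcal F$ be the full family if there is no outlier. Otherwise let it consist of the subsets that omit one chosen outlier. Draw $A$ uniformly from $\mathcal F$. By (i), $S_A/\tau$ has bounded second moment. Conditioning on which outliers lie in $A$ and applying the sampling CLT, we find that $S_A/\tau$ converges in law to $\zeta+sG$. Here $G$ is standard normal and independent of $\zeta$, and $\zeta=0$ if there is no outlier.

Now condition instead on how many members of each pair lie in $A$. Each pair with exactly one member contributes a cosine factor to the characteristic function of $S_A$. At a nonexceptional $t$, at least $cn$ spread pairs are of this kind, except with probability $e^{-cn}$, by comparison with Bernoulli sampling. Therefore

$$|E_Ae^{itS_A}|\le2\exp\{-c'n\min(t^2,1)\}.$$

In the Fourier integral for $\tilde Z_{\mathcal F}$, the exceptional $t$ and the range $1\le|t|\le2n$ thus contribute $o(1)$. Dominated convergence applies to the rest after rescaling $t$ by $\tau$. We obtain

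$$\frac M{|\mathcal F|}\tilde Z_{\mathcal F}\to\frac1sE\exp\Big(-\frac{\zeta^2}{2s^2}\Big)>0.\tag{13}$$

For balanced $A$, the mean outside $A$ is within $\delta/m$ of $\bar Y$. There are three cases.

- If there is an outlier, $\mathcal U_A$ holds for every balanced $A\in\mathcal F$. So $Z^{\mathcal U}\ge Z_{\mathcal F}$, which has a positive limit.
- If there is none and $\sum r_i^2\le(1+\eta)n$, then $Z\to1/s>1-\eta$.
- If there is none and $\sum r_i^2>(1+\eta)n$, round each $r_i^2$ down to a multiple $b_i$ of $\eta/4$. By Hoeffding's inequality, $\mathcal F_b$ omits a fraction at most $\exp(-cn/\log^4n)$ of the subsets. So $\tilde Z_{\mathcal F_b}=\tilde Z+o(1)\to1/s$. Every balanced member of $\mathcal F_b$ satisfies $\mathcal U_A$, so $Z^{\mathcal U}\ge1/s-o(1)$.

Each case is a contradiction. ∎

## Averaging over balanced subsets

Let $x_A$ be the sorted residuals of the cases in $A$ about their own mean. Note that $x_A$, $S_A$, and $\mathcal U_A$ are independent. For a function $f$ of $x_A$, put

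$$Kf=\frac1M\sum_Aw(S_A)f(x_A).$$

Norms of random variables below are $L^2$ norms.

**Lemma 3.** *There is a $\rho<1$, depending only on $\lambda$, such that for large $n$ every $f$ with $|f|\le1$ and $Ef=0$ satisfies*

$$\|Kf\|^2\le\rho^2\|f\|^2+e^{-7n}.$$

*Proof.* The left side is the average over $A,A'$ of

$$E[w(S_A)w(S_{A'})f(x_A)f(x_{A'})].\tag{14}$$

The number $\ell=|A\setminus A'|$ has average $\tau^2$.

*Atypical overlaps.* Given $A$, let $\mathcal F(A)$ contain the $A'$ with $|\ell-\tau^2|>n^{2/3}$. This is a fraction at most $2e^{-2n^{1/3}}$ of all subsets, so $\tilde Z_{\mathcal F(A)}=o(1)$ uniformly. By Lemma 1, $Z_{\mathcal F(A)}=o(1)$ outside an event of probability $e^{-9n}$. Using $2|xy|\le x^2+y^2$ and symmetry, these pairs contribute at most

$$E[w(S_A)f(x_A)^2Z_{\mathcal F(A)}]\le o(1)\|f\|^2+\|w\|_\infty^2e^{-9n}\le o(1)\|f\|^2+e^{-7n}.$$

*Typical overlaps.* For any other pair, let $B=A\cap A'$ and $b=k-\ell$, so that $b/k\to\lambda$. The residuals on $A$ are determined by three independent pieces: the residuals $p$ within $B$, the residuals $q$ within $A\setminus B$, and the standard normal contrast

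$$u=\sqrt{\frac k{b\ell}}\sum_{i\in B}(Y_i-\bar Y_A).$$

The corresponding pieces for $A'$ are $p,q',u'$. The vectors $p,q,q'$ are independent of one another and of $(u,u',S_A,S_{A'})$. Put $f_1(p,u)=E[f(x_A)\mid p,u]$. Then (14) equals

$$E[w(S_A)w(S_{A'})f_1(p,u)f_1(p,u')]\le E[w(S_A)w(S_{A'})f_1(p,u)^2].$$

Projecting on the residual spaces of $A$ and its complement gives

$$S_{A'}=\sqrt{b\ell/k}\;u+\theta S_A+\sqrt{\ell(m-\ell)/m}\;u'',$$

where $|\theta|\le1$, $u''$ is standard normal, and $u,S_A,u''$ are independent. Also $b\ell/k\sim\lambda\tau^2$ and $\ell(m-\ell)/m\sim(1-\lambda)\tau^2$. Hence, uniformly in $u$ and in the pair,

$$E[w(S_A)w(S_{A'})\mid u]=\Omega(u)+o(1),\quad\text{where }\Omega(u)=\frac1{\sqrt{1-\lambda}}\exp\Big(-\frac{\lambda u^2}{2(1-\lambda)}\Big).$$

Note that $E\,\Omega(u)=1$. For fixed $c>0$, put $\Omega_c=\max(\Omega-c,0)$. We will show, uniformly in $f$ and the pair, that

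$$\|f_1\|^2\le(\lambda+o(1))\|f\|^2,\tag{15}$$

$$E[\Omega_c(u)f_1^2]\le(E\,\Omega_c(u)+o(1))\|f\|^2.\tag{16}$$

Since $\Omega\le c+\Omega_c$, it follows that (14) is at most

$$\{1+c\lambda-E\min(\Omega,c)+o(1)\}\|f\|^2.$$

As $c\to0$, $E\min(\Omega/c,1)\to1>\lambda$. So the constant is below 1 for small $c$, which gives the lemma.

*Proof of (15).* This is a Gaussian analogue of an inequality of Dembo, Kagan, and Shepp (2001). The pair $(p,u)$ records an orthogonal projection $P_B$, of rank $b$, on the $(k-1)$-dimensional residual space. Represent the Hermite expansion of $f$ isometrically by symmetric tensors $t_j$, $j\ge1$. Then

$$\|f_1\|^2=\sum_j\|P_B^{\otimes j}t_j\|^2\le\sum_j\langle t_j,(P_B\otimes I\otimes\cdots\otimes I)t_j\rangle.$$

By symmetry of $f$, the left side is the same for every $b$-subset $B$ of $A$. The average of $P_B$ commutes with permutations and has trace $b$, so it is $b/(k-1)$ times the identity. Averaging proves (15).

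*Proof of (16).* For a vector $z$ with empirical distribution function $F_z$, let

$$d(z)=\inf_a\sup_t|F_z(t+a)-\Phi(t)|.$$

Write $f=f_{reg}+f_{irr}$, where $f_{reg}=f\cdot1\{d(x_A)\le n^{-1/4}\}$. Given $x_A$, the entries belonging to $B$ form a simple random sample.

The event $\mathcal T=\{d(q)>n^{-1/4}/2\}$ has probability $o(1)$ and is independent of $(p,u)$. Given any $x_A$ with $d(x_A)>n^{-1/4}$, however, it has probability $1-o(1)$. This follows by applying Hoeffding's inequality at the $k$ jumps of the empirical distribution function. Splitting on $\mathcal T$ and using Cauchy–Schwarz,

$$\|E[f_{irr}\mid p,u]\|\le P(\mathcal T)^{1/2}\|f\|+\|f_{irr}1_{\mathcal T^c}\|=o(1)\|f\|.$$

If instead $d(x_A)\le n^{-1/4}$, shift $x_A$ so that its empirical distribution function is within $2n^{-1/4}$ of $\Phi$. All but $o(n)$ entries then lie in $[-\log n,\log n]$, and those entries have variance $1+o(1)$. Condition on which of the other entries belong to $B$. By the sampling CLT, $u$ is a constant plus an asymptotically standard normal variable.

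The function $\Omega_c$ is bounded, Lipschitz, symmetric, and unimodal, so adding a constant to a standard normal variable cannot increase its expectation. Thus $E[\Omega_c(u)\mid x_A]\le E\,\Omega_c(u)+o(1)$, uniformly over these $x_A$. By Jensen's inequality,

$$E\big[\Omega_c(u)\,E[f_{reg}\mid p,u]^2\big]\le E[\Omega_c(u)f_{reg}^2]\le(E\,\Omega_c(u)+o(1))\|f\|^2.$$

The triangle inequality combines the two parts and gives (16). ∎

## Constructing the imputation

Let $P_k$ and $P_n$ be the laws of the sorted residuals of $k$ and $n$ standard normal values. Both $Z$ and $Z^{\mathcal U}$ are functions of the $n$ sorted residuals. Put $\beta=e^{-6n}$ and fix $\eta<1-\rho$. The next lemma is a version of Hall's matching condition.

**Lemma 4.** *Let $F$ and $H$ be Borel sets such that $x_A(y)\in H$ whenever $y\in F$ and $A$ is balanced for $y$. If $\beta\le P_n(F)\le1-\beta$, then $P_k(H)\ge P_n(F)$.*

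*Proof.* Put $\alpha=P_n(F)$. If $P_k(H)<\alpha$, enlarge $H$ until $P_k(H)=\alpha$, which is possible because $P_k$ has no atoms. The error terms below are uniform in $F$ and $H$. By independence,

$$E[1_FZ^{\mathcal U}]\le E[w(S_A)1_{\mathcal U_A}1_H(x_A)]=o(\alpha).$$

So the part of $F$ where $Z^{\mathcal U}\ge c_0$ has probability $o(\alpha)$. Since $e^{-7n}=o(\alpha)$, Lemma 2 gives

$$E[1_FZ]\ge(1-\eta-o(1))\alpha.$$

Now take $f=1_H-\alpha$. Then $E(Kf)=0$, and $Kf=(1-\alpha)Z$ on $F$. By Cauchy–Schwarz and Lemma 3,

$$(1-\alpha)E[1_FZ]=E[(1_F-\alpha)Kf]\le(\rho+o(1))\,\alpha(1-\alpha).$$

These bounds contradict $1-\eta>\rho$. ∎

Define a cost $\Gamma(x,y)$ that equals 0 if $x=x_A(y)$ for some balanced $A$, equals 1 if $x=x_A(y)$ only for unbalanced $A$, and is infinite otherwise. It is lower semicontinuous. By Kantorovich duality (Villani 2003, Theorem 1.3), the least expected cost over couplings of $P_k$ and $P_n$ is attained. It equals the supremum of $E\psi(y)-E\phi(x)$ over bounded continuous functions with $\psi(y)-\phi(x)\le\Gamma(x,y)$.

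Take such functions, with quantile functions $Q_\psi$ and $Q_\phi$. Ordinary subsampling is a coupling with cost at most 1, so $Q_\psi\le Q_\phi+1$ everywhere. Apply Lemma 4 with $H=\{\phi>t\}$ and with $F$ a subset of $\{\psi>t\}$. For $\alpha\in[\beta,1-\beta]$, it shows that $P_n(\psi>t)\ge\alpha$ implies $P_k(\phi>t)\ge\alpha$. Hence $Q_\psi\le Q_\phi$ almost everywhere on $(\beta,1-\beta)$. Integrating gives $E\psi-E\phi\le2\beta$.

There is therefore a random triple $(x,y,A)$ with

$$x\sim P_k,\qquad y\sim P_n,\qquad x=x_A(y),\qquad P(|S_A(y)|>\delta)\le2e^{-6n}.\tag{17}$$

We impute as follows.

1. Draw $\hat\sigma_{PD}$ as in (3), and let $x$ be the sorted values of $X^*=(Y_{obs}-\bar Y_{obs}\mathbf 1)/\hat\sigma_{PD}$.
2. Draw $(y,A)$ from its conditional law given $x$ in (17).
3. Fill in the values $\bar Y_{obs}+\hat\sigma_{PD}(y_i-\bar y_A)$ for $i\notin A$.

Up to order and a shift, the completed sample is $\hat\sigma_{PD}\,y$. Equation (11) with $j=\nu$ shows that the method is $\nu$-exact.

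Equation (11) with $j=2$ gives the noise. Taking expectations under (17),

$$\mathcal N=\frac{b_2}{b_\nu k^2}E\big[\|x\|^{\nu-2}S_A^2\big]\le n^{O(1)}(E\,S_A^4)^{1/2},$$

because $E\|x\|^{2\nu-4}=O(1)$. Since $|S_A|\le\sqrt n\,\|y\|$, Cauchy–Schwarz gives $E\,S_A^4\le\delta^4+n^{O(1)}e^{-3n}$. Also $e^{-3n}<16^{-n}\le\delta^4$. Therefore

$$\mathcal N\le n^{O(1)}M^{-2+2\varepsilon}.$$

Letting $\varepsilon$ decrease to zero slowly, and using the lower bound, we obtain (9). ∎

# TABLES

Table 1. Exactness and noise of a single imputation, for $0<\nu\le2$ and $k/n\to\lambda\in(0,1)$.

| Method | Exactness | Noise $\mathcal N$ |
|---|---|---|
| PD$\nu$ | All statistics of degree $\nu$ | $\sim(1-\lambda)/k$ |
| ML imputation | Not exact for the sample variance | $\sim\lambda(1-\lambda)/k$ |
| Recycled imputation, $J\to\infty$ | All symmetric statistics of degree $\nu$ | $o(1/k)$ |
| Minimum-noise imputation | All symmetric statistics of degree $\nu$ | $\binom nk^{-2+o(1)}$ |
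| Any method that reproduces the observed mean | Not $\nu$-exact | $0$ |

*Note.* The noise in the first two rows, and the bias of ML imputation, are from von Hippel (2012, Table 2a).
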